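# Worst-Case Convergence of MINRES with Limited-Memory LDLᵀ Preconditioners for Symmetric Quasi-Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Incomplete $LDL^T$ factors of a symmetric quasi-definite matrix are made usable in MINRES by replacing $D$ with $|D|$. We determine the worst-case cost of this replacement, in exact arithmetic and for a prescribed ordering. Suppose that $LDL^T$ is quasi definite of order $n$, and that its coupling block, scaled by its two definite blocks, has norm at most $\tan(\pi\gamma/2)$ for a fixed $\gamma\in(0,1)$. If the relative error of the factorization, measured against those blocks, is at most $\varepsilon\le1/2$, then MINRES reaches a fixed tolerance in $O((1+\varepsilon n^\gamma)^{2/(1+\gamma)})$ iterations. For every fixed memory parameter $p$, the limited-memory factorization of Orban (2013) attains this order, with no shift, on matrices of bounded condition number. For any fixed $\eta>0$ and $\varepsilon$, it also leads to $\Omega(n^{1-\eta})$ iterations on matrices with at most $p+10$ nonzeros per column, whose scaled coupling is bounded in terms of $\eta$. In both families, GMRES with the same factors and the signs of $D$ retained terminates within two iterations.

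**Key Words:** Preconditioning, Symmetric Quasi-Definite, Limited-Memory Factorization, MINRES, Lower Bounds.

## 1 Introduction

A matrix is symmetric quasi definite (SQD) if a symmetric permutation brings it to the form

$$\begin{bmatrix}E&C^T\\ C&-F\end{bmatrix}\tag{1.1}$$

with $E$ and $F$ symmetric positive definite. Such a matrix $K$ has an $LDL^T$ factorization with diagonal $D$ in every ordering (Vanderbei, 1995). Orban (2013) computes incomplete factors with a memory parameter $p$ and uses $L|D|L^T$ to precondition MINRES (Paige and Saunders, 1975). Exact factors give the eigenvalues $\pm1$, and the method rests on the expectation that approximate factors give a favorable spectrum as well.

For definite matrices this expectation is justified, since a relative error $\varepsilon$ moves the preconditioned eigenvalues by at most $\varepsilon$. We ask how much of that guarantee extends to SQD matrices. To separate the question from the familiar effect of small pivots, we bound the *coupling angle* $\arctan\|F^{-1/2}CE^{-1/2}\|$ of the product $LDL^T$ by a fixed $\varphi\in(0,\pi/2)$.

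Our main result is that, for a fixed relative error $\varepsilon\in(0,1/2]$ in the sense of Definition 2.2 and a fixed tolerance, the worst-case number of MINRES iterations is

$$\Theta\big(n^{4\varphi/(\pi+2\varphi)}\big).$$

A number of iterations independent of $n$ is guaranteed if and only if $\varepsilon=O(n^{-2\varphi/\pi})$. For $\varphi=\pi/4$, these quantities are $n^{2/3}$ and $n^{-1/2}$. The upper bound, Theorem 3.2, holds however the factors are computed. The lower bound, Theorem 5.2, is attained by Orban's algorithm for every fixed $p$, on matrices that unpreconditioned MINRES solves in $O(1)$ iterations.

Those matrices contain dense blocks, but sparsity does not remove the difficulty. For fixed $\eta>0$ and $\varepsilon$, Theorem 6.2 gives $\Omega(n^{1-\eta})$ iterations with at most $p+10$ nonzeros per column. Here the angle depends on $\eta$ and we do not bound the condition number. The efficiency measure of Scott and Tůma (2013), the number of nonzeros in $L$ times the number of iterations, is then $\Omega(n^{2-\eta})$. For GMRES with the same factors it is $O(n)$.

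Section 2 collects definitions and recalls the algorithm. Section 3 proves the upper bound. Section 4 shows how to make the algorithm produce prescribed preconditioned eigenvalues. Sections 5 and 6 construct the two families, and §7 discusses what remains open.

### 1.1 Related Research

The use of $|D|$ goes back to Gill, Murray, Ponceleón, and Saunders (1992). Vecharynski and Knyazev (2013) analyze the related class of preconditioners that are spectrally equivalent to the matrix absolute value $(K^2)^{1/2}$. Orban (2013) extends the limited-memory Cholesky factorization of Lin and Moré (1999), proves that the factors exist for H-matrices, and assesses convergence numerically. Scott and Tůma (2014) and Greif, He, and Liu (2017) develop other incomplete factorizations of indefinite matrices.

Golub and Van Loan (1979) and Gill, Saunders, and Shinnerl (1996) bound the exact factors of unsymmetric positive definite and SQD matrices in order to control rounding errors. The work closest to §3 is that of Feischl (2022). He shows that the LU factors of bounded matrices with uniformly invertible leading blocks grow in spectral norm at most like a power of $n$ smaller than $1/2$. We know of no earlier determination of the number of MINRES iterations that accurate incomplete factors can require.

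Several of our tools are borrowed. The upper bound uses theorems of Crouzeix and Palencia (2017) and Paulsen (1984), and treats outlying eigenvalues as Axelsson and Lindskog (1986) do. Chebyshev nodes are a classical source of lower bounds for Krylov methods; see Nemirovsky (1992). Section 5 uses the Wiener–Hopf factorization of a symbol with jumps (Böttcher and Silbermann, 1999). Section 6 derives a sector condition from short cycles, an idea from the theory of nonreversible random walks; see Mathieu (2006).

### 1.2 Notation

Norms are Euclidean or spectral, $\kappa_2$ is the spectral condition number, and $e_i$ is the $i$-th coordinate vector. The symmetric and skew-symmetric parts of $A$ are $A_S$ and $A_U$. We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that depends only on the exponent $\gamma$ and, from §4 on, on $p$. Arithmetic is exact and iterative methods start from zero.

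## 2 Background

**Definition 2.1** *A real square matrix $A$ is $\varphi$-sectorial if $A_S$ is positive definite and $\|A_S^{-1/2}A_UA_S^{-1/2}\|\le\tan\varphi$.*

Equivalently, $x^*Ax$ has positive real part and argument in $[-\varphi,\varphi]$ for all complex $x\ne0$. The property is preserved by congruence, transposition and direct sums.

The *signature* of an SQD matrix $K$ is $\Sigma=\operatorname{diag}(\operatorname{sign}k_{ii})$. We set $H(K)=(\Sigma K)_S$, which is $E\oplus F$ in the ordering (1.1). A symmetric matrix $K$ is SQD with signature $\Sigma$ and angle at most $\varphi$ exactly when $\Sigma K$ is $\varphi$-sectorial. With $H=H(K)$, the matrix $\Sigma H^{-1/2}KH^{-1/2}$ is the identity plus a skew-symmetric matrix. Hence

$$\text{the singular values of }H^{-1/2}KH^{-1/2}\text{ lie in }[1,\sec\varphi].\tag{2.1}$$

If $B$ is nonsingular and commutes with $\Sigma$, then $BKB^T$ has the same signature and angle as $K$, and $H(BKB^T)=BHB^T$.

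**Definition 2.2** *Let $L$ be unit lower triangular and $D$ diagonal. They are $(\varphi,\varepsilon)$-accurate factors of a symmetric matrix $K$ if $\tilde K=LDL^T$ is SQD with angle at most $\varphi$ and*

$$\|H^{-1/2}(K-\tilde K)H^{-1/2}\|\le\varepsilon,\qquad H=H(\tilde K).$$

For definite matrices this is the usual relative error. If $\varepsilon<1$, then $K$ is itself SQD, and the tangent of its angle is at most $(\tan\varphi+\varepsilon)/(1-\varepsilon)$. By (2.1), each step of iterative refinement with $\tilde K$ multiplies the $H^{-1}$-norm of the residual by at most $\varepsilon$.

Put $G=L|D|^{1/2}$, $W=G^{-1}KG^{-T}$ and $\bar b=G^{-1}b$. The $j$-th iterate $x_j$ of MINRES for $Kx=b$, preconditioned by $L|D|L^T$, has a residual $\bar r_j=G^{-1}(b-Kx_j)$ that satisfies

$$\|\bar r_j\|=\min\{\|P(W)\bar b\| : \deg P\le j,\ P(0)=1\}.\tag{2.2}$$

Unless stated otherwise, convergence refers to this norm.

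We recall Algorithm 3.2 of Orban (2013).

**Algorithm 2.1** (Limited-memory $LDL^T$ factorization). Set $d_i=k_{ii}$ for all $i$. Let $q_j$ be the number of nonzeros of $K$ below the diagonal in column $j$. For $j=1,\dots,n$:

1. Compute the candidates $\ell_{ij}=\big(k_{ij}-\sum_{m<j}\ell_{im}d_m\ell_{jm}\big)/d_j$ for $i>j$.
2. Replace $d_i$ by $d_i-d_j\ell_{ij}^2$ for $i>j$.
3. Keep the $q_j+p$ candidates of largest modulus and set the others to zero.

Orban's Algorithm 3.3 applies this procedure to $S^{-1/2}KS^{-1/2}$, where $S=\operatorname{diag}(s_i)$ and $s_i=\|Ke_i\|$, and adds a diagonal shift if it breaks down. We call this the *scaled version*, and we undo the scaling when referring to its factors.

Finally, we need the following result.

**Theorem 2.3** (Crouzeix and Palencia, 2017; Paulsen, 1984) *Let $\psi$ be holomorphic near the numerical range of a matrix $Z$, with $|\psi|\le1$ on that range. Then $\psi(Z)=XNX^{-1}$ with $\|N\|\le1$ and $\kappa_2(X)\le1+\sqrt2$.*

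Indeed, the first reference shows that the numerical range is a complete $(1+\sqrt2)$-spectral set. Thus $\psi(Z)$ is completely polynomially bounded with that constant, and the second reference supplies the similarity.

## 3 Convergence of MINRES with Accurate Factors

In this section, $0<\varphi<\pi/2$ and $\gamma=2\varphi/\pi$. A *run* of $D$ is a maximal set of consecutive pivots of the same sign.

**Lemma 3.1** *Let $\tilde K=LDL^T$ be SQD of order $n$ with signature $\Sigma$ and angle at most $\varphi$. Then $\operatorname{sign}(D)=\Sigma$, and the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $G^{-1}H(\tilde K)G^{-T}$ satisfy*

$$\mu_j\lesssim(n/j)^\gamma.$$

*If $D$ has $m$ runs, then also $\mu_1\lesssim m^\gamma$.*

**Proof.** The matrix

$$Z=G^{-1}\Sigma\tilde KG^{-T}=G^{-1}\Sigma G\operatorname{sign}(D)$$

is $\varphi$-sectorial by the first expression. By the second, it is lower triangular with diagonal $\Sigma\operatorname{sign}(D)$. That diagonal is positive, so it is the identity. Since $Z_S=G^{-1}H(\tilde K)G^{-T}$, the Fan–Hoffman inequality gives $\mu_j\le\sigma_j(Z)$, the $j$-th largest singular value of $Z$.

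The function $f(z)=((1+z)/(1-z))^\gamma$ maps the unit disk onto the sector $|\arg\zeta|<\varphi$. Its inverse $\psi(\zeta)=(\zeta^{1/\gamma}-1)/(\zeta^{1/\gamma}+1)$ satisfies the assumptions of Theorem 2.3, because the numerical range of $Z$ lies in the closed sector and avoids zero. As $\psi(1)=0$, the resulting contraction $N$ is nilpotent. Moreover $Z=Xf(N)X^{-1}$, so it suffices to bound $\sigma_j(f(N))$.

Consider the trigonometric polynomial

$$\Phi(\theta)=I+\sum_{l\ge1}\big(e^{-il\theta}N^l+e^{il\theta}N^{*l}\big)=(I-e^{-i\theta}N)^{-1}(I-NN^*)(I-e^{-i\theta}N)^{-*}.$$

It is positive semidefinite, has trace $n$, and has mean $I$. Since $\gamma<1$, $f$ belongs to the Hardy space $\mathcal H^1$, and comparison of Fourier coefficients gives

$$f(N)=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})\Phi(\theta)\,d\theta.$$

We have $|f(e^{i\theta})|=|\cot(\theta/2)|^\gamma\le(\pi/|\theta|)^\gamma$. By the Cauchy–Schwarz inequality, the part of the integral over $|\theta|\ge\pi j/n$ has spectral norm at most $(n/j)^\gamma$. The remaining part has trace norm at most

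$$n\int_0^{j/n}u^{-\gamma}\,du=\frac{j\,(n/j)^\gamma}{1-\gamma},$$

so its $j$-th singular value is at most $(n/j)^\gamma/(1-\gamma)$. This proves the first bound.

When $Z$ is partitioned by runs, its diagonal blocks are identities. Hence $(Z-I)^m=0$ and $N^m=0$. The Taylor coefficients $f_l$ of $f=\exp(2\gamma\operatorname{artanh}z)$ are nonnegative, and therefore $\|f(N)\|\le\sum_{l<m}f_l\le e\,f(1-1/m)\le e(2m)^\gamma$. □

**Theorem 3.2** *Let $L$ and $D$ be $(\varphi,\varepsilon)$-accurate factors of a matrix $K$ of order $n$, with $\varepsilon\le1/2$. For every $b$ and $\tau\in(0,1)$, MINRES achieves $\|\bar r_j\|\le\tau\|\bar b\|$ for some*

$$j\lesssim(1+\varepsilon n^\gamma)^{2/(1+\gamma)}\log(2/\tau).$$

*If $D$ has $m$ runs, it also does so for some $j\lesssim(1+\varepsilon m^\gamma)^2\log(2/\tau)$.*

**Proof.** Let $H=H(\tilde K)$ and $Q=G^{-1}H^{1/2}$. Then $W=\Sigma+QRQ^T$ with $R$ symmetric and $\|R\|\le\varepsilon$, and the eigenvalues of $QQ^T$ are the $\mu_i$. By (2.1), $Q^T\Sigma Q=H^{1/2}\tilde K^{-1}H^{1/2}$ has norm at most one. The identity

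$$W^{-1}=\Sigma-\Sigma QR(I+Q^T\Sigma QR)^{-1}Q^T\Sigma$$

shows that every eigenvalue of $W$ has modulus at least $\alpha=(1+2\varepsilon\mu_1)^{-1}$.

Fix $i\le n$. Since $\pm W\preceq I+\varepsilon QQ^T$, at most $2(i-1)$ eigenvalues $\lambda$ have modulus greater than $\beta=1+\varepsilon\mu_i$. In (2.2), use one factor $1-t^2/\lambda^2$ for each of them. These factors are bounded by one on $[-\beta,\beta]$. Multiply them by the Chebyshev polynomial of degree $l$ in $t^2$ for the interval $[\alpha^2,\beta^2]$, normalized to one at zero. On that interval it is bounded by $2e^{-2l\alpha/\beta}$. The tolerance is therefore reached within

$$4i+(\beta/\alpha)\log(2/\tau)$$

iterations.

Let $\omega=1+\varepsilon n^\gamma$ and $i=\lceil\omega^{2/(1+\gamma)}\rceil$. If $i>n$, finite termination proves the first claim. Otherwise, Lemma 3.1 gives $1/\alpha\lesssim\omega$ and $\beta\lesssim1+\omega i^{-\gamma}\lesssim\omega^{(1-\gamma)/(1+\gamma)}$, so $\beta/\alpha\lesssim\omega^{2/(1+\gamma)}$. For the second claim, take $i=1$. □

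## 4 Prescribing the Preconditioned Spectrum

We now fix $p\ge0$. The lower bounds start from exact factorizations without fill in which a triangular solve amplifies one vector.

**Definition 4.1** *A seed of angle $\varphi$ and gain $\Gamma$ consists of a unit lower triangular matrix $G_0$, a diagonal sign matrix $\Sigma_0$ and a vector $v$ such that*

1. *$K_0=G_0\Sigma_0G_0^T$ is SQD with signature $\Sigma_0$ and angle at most $\varphi$;*
2. *$K_0$ is nonzero wherever $G_0$ is nonzero;*
3. *$\Sigma_0v=v$, $\|v\|\le1$, $v^TH(K_0)^{-1}v\le1$ and $\|G_0^{-1}v\|^2>\Gamma$.*

By shrinking $v$ slightly, we may and do assume that $K_0+vv^T$ is also nonzero wherever $G_0$ is. The next lemma joins four copies of a seed by entries that the algorithm is forced to discard.

**Lemma 4.2** *Suppose there is a seed of order $\nu$, angle $\varphi$ and gain $\Gamma$. Let $\varepsilon\le1/2$ and $t>0$ satisfy $|t-1/t|\le\varepsilon\Gamma/(p+4)$. Then there is an SQD matrix $K$ of order at most $4(\nu+p+4)$ with the following properties. Algorithm 2.1 and its scaled version complete with no shift and return the same $(\varphi,\varepsilon)$-accurate factors. These satisfy $|D|=I$ and $(W-D)D(W-D)=0$, and both $t$ and $-t$ are eigenvalues of $W$.*

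**Proof.** If $t=1$, take $K=\operatorname{diag}(1,-1)$. Otherwise, let $x=|t-1/t|>0$.

*Construction.* Place $p+4$ new indices before those of the seed, extend $v$ by zeros, and set $h=e_3+\dots+e_{p+4}$. For $\xi\in\{0,1\}$, define

$$B_\xi=I+\xi(e_2+h)e_1^T-he_2^T+ve_3^T,\qquad L_\xi=B_\xi(I\oplus G_0),\qquad\Sigma'=I\oplus\Sigma_0.$$

Since $B_\xi$ commutes with $\Sigma'$, the matrix

$$M_\xi=L_\xi\Sigma'L_\xi^T=B_\xi(I\oplus K_0)B_\xi^T$$

is SQD with angle at most $\varphi$. For both values of $\xi$ we have $B_\xi^{-1}e_2=e_2+h-v$. Thus $z=L_\xi^{-1}e_2$ does not depend on $\xi$, and

$$\|z\|^2>\Gamma,\qquad e_2^TH(M_\xi)^{-1}e_2\le p+4.\tag{4.1}$$

Set

$$L=L_1\oplus L_1\oplus L_0\oplus L_0,\qquad D=\Sigma'\oplus(-\Sigma')\oplus\Sigma'\oplus(-\Sigma').$$

With $y=(e_2,e_2,0,0)$, $y'=(0,0,e_2,e_2)$ and $\rho=x/\|z\|^2\le\varepsilon/(p+4)$, let

$$K=LDL^T+\tfrac\rho2\big(y'y^T+yy'^T\big).$$

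By (4.1), the relative error is at most $\rho(p+4)\le\varepsilon$. Hence $L$ and $D$ are $(\varphi,\varepsilon)$-accurate factors of $K$, and $K$ is SQD.

*The algorithm returns $L$ and $D$.* We argue by induction on the columns. If the previous columns and the pivots up to the current one agree with $L$ and $D$, the candidates are the subdiagonal entries of the current column of $L$. The only exception is column 2 of each of the first two copies, which has two extra candidates of modulus $\rho/2$.

In every other column, $K$ is nonzero wherever $L$ is, so nothing is discarded. In the two exceptional columns, the entry $(i,2)$ of $M_1$ is $1-1=0$ for $3\le i\le p+4$, and it is zero for larger $i$. Thus $q_j=2$, and the algorithm keeps $p+2$ candidates. These are the $p+2$ entries of $L$, all equal to $-1$.

The discarded candidates affect only the second pivot of copies three and four. Each of these pivots receives the updates $-\rho^2/4$ and $+\rho^2/4$ from the first two copies, and the updates cancel. This completes the induction.

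Scaling multiplies the candidate $\ell_{ij}$ by $(s_j/s_i)^{1/2}$. In the exceptional columns, the rows to be kept have $s_i^2\le4p+15$, and the rows to be discarded have $s_i\ge1$. Since $\rho/2<(4p+15)^{-1/4}$, the scaled version makes the same choices.

*The spectrum.* The vectors $u=(z,z,0,0)/(\sqrt2\|z\|)$ and $u'=(0,0,z,z)/(\sqrt2\|z\|)$ satisfy

$$W=D+x(u'u^T+uu'^T),\qquad u^TDu=u'^TDu'=u^TDu'=0.$$

Hence $(W-D)D(W-D)=0$. The vectors $Du,u,u',Du'$ are orthonormal and span an invariant subspace of $W$. In this basis, $W$ is tridiagonal with zero diagonal and off-diagonal entries $1,x,1$. Its characteristic polynomial there is

$$\lambda^4-(2+x^2)\lambda^2+1=(\lambda^2-t^2)(\lambda^2-t^{-2}).\qquad\square$$

**Definition 4.3** *An SQD system $Kx=b$ is $(\varphi,\varepsilon,k)$-slow if*

1. *Algorithm 2.1 and its scaled version complete with no shift and return the same $(\varphi,\varepsilon)$-accurate factors;*
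2. *$(K\tilde K^{-1}-I)^2=0$, so that GMRES preconditioned by $\tilde K=LDL^T$ terminates within two iterations;*
3. *MINRES preconditioned by $L|D|L^T$ satisfies*

$$\|\bar r_j\|^2=\Big(1-\frac{\lfloor j/2\rfloor}k\Big)\|\bar b\|^2,\qquad0\le j\le2k,\quad\bar b\ne0.\tag{4.2}$$

In particular, MINRES needs at least $3k/2$ iterations to halve the residual of such a system.

**Proposition 4.4** *Let $0<\gamma<1$. Suppose that for every $\Gamma\ge1$ there is a seed of angle $\varphi$, gain $\Gamma$ and order $\nu\lesssim\Gamma^{1/\gamma}$. Then there is a constant $c_0$ such that, whenever $c_0n^{-\gamma}\le\varepsilon\le1/2$, there is a $(\varphi,\varepsilon,k)$-slow system of order $n$ with*

$$k\gtrsim(\varepsilon n^\gamma)^{2/(1+\gamma)}.$$

*Its matrix is a direct sum of matrices from Lemma 4.2 and an identity.*

**Proof.** For an integer $k\ge1$, let $w=k^{(1+\gamma)/2}$ and $\Lambda=k/w=wk^{-\gamma}\ge1$. The zeros of the Chebyshev polynomial $T_{2k}$ are $\pm\zeta_i$, where $\zeta_i=\sin((2i-1)\pi/(4k))$ for $1\le i\le k$. The numbers $t_i=\Lambda\zeta_i$ lie in $[i/(2w),\Lambda]$, and so

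$$|t_i-1/t_i|\le\max(\Lambda,2w/i).$$

Apply Lemma 4.2 to each $t_i$, using a seed of gain $(p+4)\max(\Lambda,2w/i)/\varepsilon$. Since $1/\gamma>1$, the total order of the resulting matrices is at most a constant times

$$\varepsilon^{-1/\gamma}\Big(k\Lambda^{1/\gamma}+w^{1/\gamma}\sum_{i\ge1}i^{-1/\gamma}\Big)\lesssim(w/\varepsilon)^{1/\gamma}.$$

It is at most $n$ for $k=\lfloor(c\,\varepsilon n^\gamma)^{2/(1+\gamma)}\rfloor$ with a small constant $c$, and $k\ge1$ if $c_0=1/c$. Let $K$ be the direct sum of these matrices, padded with an identity.

Both versions of the algorithm treat the summands independently, which gives property 1. Property 2 follows from $(W-D)D(W-D)=0$, because $K\tilde K^{-1}-I=G(W-D)DG^{-1}$.

For each zero $\zeta$ of $T_{2k}$, choose a unit eigenvector $u_\zeta$ of $W$ with eigenvalue $\Lambda\zeta$. Let $\bar b=\sum_\zeta\zeta^{-1}u_\zeta$ and $b=G\bar b$. By (2.2),

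$$\|\bar r_j\|^2=\min_{\deg P<j}\sum_\zeta\big(\zeta^{-1}-P(\zeta)\big)^2.$$

The recurrence $2\zeta T_{2l+1}=T_{2l}+T_{2l+2}$ shows that, at these zeros,

$$\zeta^{-1}=2\sum_{l=0}^{k-1}(-1)^lT_{2l+1}(\zeta).$$

The polynomials $T_0,\dots,T_{2k-1}$ are orthogonal with respect to summation over the zeros, and all but $T_0$ have squared norm $k$. The best $P$ therefore removes the first $\lfloor j/2\rfloor$ terms. This gives $\|\bar r_j\|^2=4k(k-\lfloor j/2\rfloor)$, which is (4.2). □

## 5 Well-Conditioned Examples

In this section we again take $0<\varphi<\pi/2$ and $\gamma=2\varphi/\pi$.

**Lemma 5.1** *For every even $\nu\ge2$ there is a seed of order $\nu$, angle $\varphi$ and gain $\Gamma\gtrsim\nu^\gamma$ such that the eigenvalues of $H(K_0)$ lie in $[\cos\varphi,\sec\varphi]$.*

**Proof.** For $a\in[\gamma/4,\gamma/2]$, let

$$g(z)=\Big(\frac{1+z}{1-z}\Big)^a=\sum_{l\ge0}g_lz^l.$$

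Index from $0$ to $\nu-1$. Let $G_0=(g_{i-j})$ be lower triangular Toeplitz and let $\Sigma_0=\operatorname{diag}((-1)^i)$. Since $g(z)g(-z)=1$, we have $G_0^{-1}=\Sigma_0G_0\Sigma_0$. The equation $(1-z^2)g'=2ag$ gives

$$g_0=1,\qquad g_1=2a,\qquad(l+1)g_{l+1}=2ag_l+(l-1)g_{l-1}.\tag{5.1}$$

*Pattern.* By (5.1), $g_l$ is a polynomial in $a$ of degree $l$. Thus $(K_0)_{ij}=\sum_l(-1)^lg_{i-l}g_{j-l}$ is a nonzero polynomial of degree $i+j$. Choose $a$ outside the finitely many roots of these polynomials, and so close to $\gamma/2$ that $\nu^{2a}\ge\nu^\gamma/2$. Then $K_0$ has no zero entry.

*Angle and conditioning.* On the unit circle, $\bar g/g=e^{-i\pi a\operatorname{sign}\theta}$ for $0<|\theta|<\pi$. Let $P_+$ be the orthogonal projection onto the Hardy space $\mathcal H^2$, and define $\mathcal Tf=P_+(\bar gf/g)$ on that space. Then $\|\mathcal T\|\le1$, and $\langle\mathcal Tf,f\rangle$ has real part $\cos(\pi a)\|f\|^2$ and argument in $[-\pi a,\pi a]$.

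It follows that $\mathcal T$ is invertible and $\|\mathcal T^{-1}\|\le\sec\varphi$. Substituting $f=\mathcal T^{-1}x$ shows that $\langle\mathcal T^{-1}x,x\rangle$ has real part at least $\cos\varphi\,\|x\|^2$ and argument in $[-\varphi,\varphi]$.

Identify vectors with polynomials of degree less than $\nu$. Given such an $x$, let $y=G_0^{-T}x$. Then $gy\in\mathcal H^2$ because $a<1/2$, and

$$\mathcal T(gy)=P_+(\bar gy)=G_0^Ty=x.$$

The leading block of order $\nu$ of $\mathcal T^{-1}$ is therefore $G_0G_0^{-T}=K_0\Sigma_0$. Hence $\Sigma_0K_0$ is $\varphi$-sectorial, and its symmetric part satisfies the stated bounds.

*Gain.* We claim that $lg_l\ge2a^2(l+1)^a$ for $l\ge1$. This holds for $l=1,2$, where $lg_l$ equals $2a$ and $4a^2$. It follows for larger $l$ from (5.1) and the inequality $l^a+2al^{a-1}\ge(l+2)^a$. In particular, $g_l\ge2a^2\nu^{a-1}$ for $0\le l<\nu$.

Take $v=(2\cos\varphi/\nu)^{1/2}(1,0,1,0,\dots)^T$. Then $\Sigma_0v=v$, $\|v\|^2=\cos\varphi$ and $v^TH(K_0)^{-1}v\le1$. Component $i$ of $G_0v$ is a sum of at least $(i+1)/2$ positive terms, so

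$$\|G_0^{-1}v\|^2=\|G_0v\|^2\ge\frac{2\cos\varphi}\nu\,a^4\nu^{2a-2}\sum_{i=1}^\nu i^2\gtrsim\nu^\gamma.\qquad\square$$

**Theorem 5.2** *Fix $\varphi\in(0,\pi/2)$ and $p\ge0$, and let $\gamma=2\varphi/\pi$. There are constants $c_0,c_1>0$ such that, whenever $c_0n^{-\gamma}\le\varepsilon\le1/2$, there is a $(\varphi,\varepsilon,k)$-slow system of order $n$ with*

$$\kappa_2(K)\lesssim1\qquad\text{and}\qquad k\gtrsim(\varepsilon n^\gamma)^{2/(1+\gamma)}.$$

*Moreover, the Euclidean residuals satisfy $\|b-Kx_j\|\ge\|b\|/2$ for all $j\le c_1k$.*

**Proof.** Apply Proposition 4.4 to the seeds of Lemma 5.1. The matrices $B_\xi-I$ have bounded norm and vanishing fourth power, so $B_\xi$ and $B_\xi^{-1}$ are bounded. Thus $H=H(\tilde K)$ and $H^{-1}$ are bounded. By (2.1) and $\varepsilon\le1/2$, so are $\tilde K$, $K$ and their inverses.

It remains to treat the Euclidean residuals. From $G=\tilde KG^{-T}D$ and Lemma 3.1 we obtain $\|G\|^2\lesssim n^\gamma$. In the notation of the proof of Proposition 4.4, $\|\bar b\|=2k$ and $\zeta_1\le\pi/(4k)$, so

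$$\|W^{-1}\bar b\|\ge\sqrt2/(\Lambda\zeta_1^2)\ge w\|\bar b\|.$$

On the other hand, $(W-D)D(W-D)=0$ gives

$$W^{-1}=D-D(W-D)D=D-G^T\tilde K^{-1}(K-\tilde K)\tilde K^{-1}G.$$

Hence $(w-1)\|\bar b\|\lesssim\varepsilon\|G\|\|b\|$. If $c_0$ is large enough, then $w-1\gtrsim\varepsilon n^\gamma\gtrsim\varepsilon\|G\|^2$, and therefore $\|G\|\|\bar b\|\lesssim\|b\|$.

By minimality, $\bar r_j$ is orthogonal to $\bar b-\bar r_j$. Now (4.2) yields

$$\|Kx_j\|=\|G(\bar b-\bar r_j)\|\le\|G\|\|\bar b\|\sqrt{j/(2k)}\lesssim\|b\|\sqrt{j/k},$$

which proves the last claim. □

The first bound of Theorem 3.2 is thus sharp in both $n$ and $\varepsilon$. In these examples, $\|C\|$ and the norms of $E^{\pm1}$ and $F^{\pm1}$ are bounded. The stability indicator of Gill et al. (1996), used in Theorem 4.1 of Orban (2013), is therefore bounded too, and gives no warning of the slow convergence.

## 6 Sparse Examples

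We now construct seeds with a bounded number of nonzeros per column. The exponent $\gamma$ is still arbitrary in $(0,1)$, but the angle is larger than $\pi\gamma/2$. Let

$$\lambda=2^{1-\gamma},\qquad\varphi_\gamma=\arctan\frac{10\lambda}{\lambda-1}.$$

**Lemma 6.1** *For every integer $r\ge2$ there is a seed of order $2(2^r-1)$, angle $\varphi_\gamma$ and gain $\Gamma\gtrsim2^{\gamma r}$. The matrix $K_0$ has at most nine nonzeros per column, $v$ has one nonzero, and all entries of $G_0$ and $K_0$ have modulus at most one.*

**Proof.** We first construct a sparse triangular sectorial matrix.

*The graph.* Take the vertices $0,1,\dots,2^r$. An interior vertex has *level* $l$ if $2^l$ is the largest power of two dividing it. For $0\le l\le r$, let $\mathcal P_l$ be the directed path from $0$ to $2^r$ that visits, in increasing order, the interior vertices of levels $l$ and $l+1$. In particular, $\mathcal P_r$ is a single arc.

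Vectors $f$ and $h$ are indexed by the interior vertices and are extended by zero to the two endpoints. Define $A$ by

$$h^TAf=\sum_{l=0}^r\lambda^l\sum_{(s,t)\in\mathcal P_l}(f_t-f_s)h_t.$$

Each interior vertex lies on at most two paths. Thus $A$ is lower triangular, with at most two off-diagonal nonzeros in each row and column. Its diagonal $\Delta$ contains the total weight $\sum\lambda^l$ of the paths through each vertex. Because $f_t^2-f_s^2$ telescopes along each path,

$$f^TAf=\frac12\sum_l\lambda^l\mathcal E_l(f),\qquad\mathcal E_l(f)=\sum_{(s,t)\in\mathcal P_l}(f_t-f_s)^2.\tag{6.1}$$

In particular, $A_S$ is positive definite.

*Angle.* Let $S_l=\sum_{(s,t)\in\mathcal P_l}(f_th_s-f_sh_t)$. Since $S_r=0$, summation by parts gives

$$2h^TA_Uf=\sum_l\lambda^lS_l=\sum_{l<r}(1+\lambda+\dots+\lambda^l)(S_l-S_{l+1}).\tag{6.2}$$

The paths $\mathcal P_l$ and $\mathcal P_{l+1}$ share their endpoints and the vertices of level $l+1$. Between consecutive shared vertices, they have at most three and two arcs, respectively. Going forward along $\mathcal P_l$ and back along $\mathcal P_{l+1}$ thus splits $S_l-S_{l+1}$ into sums over cycles of length at most five, with each arc used once.

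Let $\alpha_i$ and $\beta_i$ be the successive increments of $f$ and $h$ around one cycle. Each sequence sums to zero, so the cycle contributes $\sum_{j<i}(\alpha_i\beta_j-\alpha_j\beta_i)$. This has modulus at most $5\|\alpha\|\|\beta\|$. Therefore

$$|S_l-S_{l+1}|\le5\big(\mathcal E_l(f)+\mathcal E_{l+1}(f)\big)^{1/2}\big(\mathcal E_l(h)+\mathcal E_{l+1}(h)\big)^{1/2}.$$

The coefficient in (6.2) is at most $\lambda^{l+1}/(\lambda-1)$, and (6.1) gives $\sum_{l<r}\lambda^l(\mathcal E_l(f)+\mathcal E_{l+1}(f))\le4f^TAf$. By the Cauchy–Schwarz inequality,

$$|h^TA_Uf|\le\frac{10\lambda}{\lambda-1}(f^TAf)^{1/2}(h^TAh)^{1/2}.$$

Hence $A$ is $\varphi_\gamma$-sectorial, and so is $\hat A=\Delta^{-1/2}A\Delta^{-1/2}$. Write $\hat A=I-N$, where $N$ is strictly lower triangular with entries in $[0,1]$.

*Gain.* For $l<r$, the first arc of $\mathcal P_l$ is $(0,2^l)$. Put

$$y_l=(\lambda^l/2)^{1/2}\Delta^{-1/2}e_{2^l}.$$

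Then $\|y_l\|\le1$. By (6.1), $f^TAf\ge\lambda^lf_{2^l}^2/2$ for all $f$, which means that $y_l^T\hat A_S^{-1}y_l\le1$. The vector of ones satisfies $A\mathbf1=\sum_{l<r}\lambda^le_{2^l}$, that is,

$$\Delta^{1/2}\mathbf1=\sum_{l<r}(2\lambda^l)^{1/2}\hat A^{-1}y_l.$$

The left side has squared norm at least $2^r-1$, while $\sum_{l<r}(2\lambda^l)^{1/2}\lesssim\lambda^{r/2}$. Some $y=y_l$ therefore satisfies

$$\|\hat A^{-1}y\|^2\gtrsim2^r/\lambda^r=2^{\gamma r}.$$

*The seed.* Let

$$\Pi=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad J=\begin{bmatrix}1&0\\0&-1\end{bmatrix},$$

and define $G_0=I-N\otimes\Pi$, $\Sigma_0=I\otimes J$ and $v=y\otimes(1,0)^T$. Since $\Pi J\Pi=0$,

$$K_0=\Sigma_0-N\otimes\Pi J-N^T\otimes J\Pi.$$

This gives item 2 of Definition 4.1 and the claims on the number and size of the entries. Since $J\Pi J=I-\Pi$,

$$\Sigma_0K_0=\hat A\otimes(I-\Pi)+\hat A^T\otimes\Pi.$$

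This matrix is orthogonally similar to $\hat A\oplus\hat A^T$, so it is $\varphi_\gamma$-sectorial. Its symmetric part is $\hat A_S\otimes I$, which gives $v^TH(K_0)^{-1}v\le1$. Finally, $G_0^{-1}=\hat A^{-1}\otimes\Pi+I\otimes(I-\Pi)$, and so $\|G_0^{-1}v\|^2\ge\|\hat A^{-1}y\|^2/2$. □

**Theorem 6.2** *Fix $\gamma\in(0,1)$ and $p\ge0$. There is a constant $c_0$ such that, whenever $c_0n^{-\gamma}\le\varepsilon\le1/2$, there is a $(\varphi_\gamma,\varepsilon,k)$-slow system of order $n$ with*

$$k\gtrsim(\varepsilon n^\gamma)^{2/(1+\gamma)}$$

*whose matrix has at most $p+10$ nonzeros per column. Its factors satisfy $|D|=I$, $|\ell_{ij}|\le1$ and $\big\||L||D||L|^T\big\|\lesssim\|K\|\lesssim1$.*

**Proof.** Apply Proposition 4.4 to the seeds of Lemma 6.1. In the construction of Lemma 4.2, a seed column gains at most one nonzero, because $v$ has only one. Each of the new columns has at most $p+5$ nonzeros. The entries of $L$ are bounded by one and those of $K$ by three. Both matrices have $O(p+1)$ nonzeros in every row and column, and $\|K\|\ge1$. The norm bounds follow. □

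For fixed $\varepsilon$, the exponent $2\gamma/(1+\gamma)$ tends to one as $\gamma\to1$. This gives the bound $\Omega(n^{1-\eta})$ stated in §1. Its exponent cannot be raised above one, since MINRES always terminates within $n$ iterations.

## 7 Concluding Remarks

Existence, stability and accuracy of limited-memory factors do not suffice to make $L|D|L^T$ a good preconditioner. In Theorem 6.2 there is no shift, no small pivot and no element growth, and the signed factorization solves the system in two steps. The slow convergence comes entirely from replacing $D$ by $|D|$.

Our results suggest two safeguards. One is to retain the signs and use an iterative method that accepts an indefinite preconditioner. The other is to order the unknowns so that the pivots change sign a bounded number of times. If the factors in that ordering are $(\varphi,1/2)$-accurate for a fixed $\varphi$, Theorem 3.2 bounds the number of MINRES iterations independently of $n$.

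The lower bounds concern general SQD matrices in a prescribed ordering. We do not claim them for H-matrices, for interior-point matrices, or after a minimum degree reordering. It also remains open whether matrices with a bounded number of nonzeros per column can approach the exponent $4\varphi/(\pi+2\varphi)$ at each given angle $\varphi$.
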